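# Corrected Score Matching on Bounded-Degree Graphs: Polynomial-Time Estimation of Analytic Pairwise Densities and Optimal Exponents under SXDH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density estimation in pairwise log-density models on $[0,1]^p$ with analytic components and an unknown graph of bounded degree. Interactions are bounded but need not be weak. An estimator returns an unnormalized log density, and its error is measured in total variation after exact normalization. Up to logarithmic factors, exhaustive search reaches error $\varepsilon$ with $p/\varepsilon^2$ observations, whereas adding up the local errors of sparse score matching gives $p^2/\varepsilon^2$. We correct weighted score matching by a linear program and show that $p^2+p^{3/2}/\varepsilon^2$ observations suffice in polynomial time, again up to logarithmic factors. Under the symmetric external Diffie–Hellman (SXDH) assumption, both exponents are optimal among polynomial-time estimators, whatever form of log density they return. This lower bound requires $1/\varepsilon$ to be polynomial in $p$ and the constant defining the model class to be sufficiently large. The same results hold for bounded-degree Ising models. Under the same hypotheses, allowing three-way interactions raises the lower bound to $p^{2-o(1)}/\varepsilon^2$.

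## 1 Introduction

The likelihood of a high-dimensional graphical model contains a normalizing constant that is usually hard to compute. Score matching removes that constant from the fitting criterion (Hyvärinen, 2005), and boundary weights adapt the method to bounded domains (Liu et al., 2022). This paper asks how much accuracy a tractable density estimator must give up.

Let $X\in[0,1]^p$ have density proportional to $e^{H}$, where
$$
H(x)=\sum_{i}f_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j).
$$
For this model, Fan et al. (2026) obtain graph recovery in growing dimension and density rates in fixed dimension. Their recovery theorems require every edge to carry enough signal. Their density bounds pass from score error to Kullback–Leibler (KL) loss through the variance and the oscillation of the log-density error. In growing dimension, both quantities can be dominated by edges too weak to recover, because long-range dependence allows many small errors to add coherently.

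The statistical problem is well understood for Ising models. On bounded-degree graphs, nearly $p/\varepsilon^2$ observations suffice for total variation error $\varepsilon$, by exhaustive search (Devroye et al., 2020). Trees admit a polynomial-time estimator with this guarantee (Daskalakis and Pan, 2021). For general bounded-degree graphs and arbitrary bounded interactions, the best earlier polynomial-time bound we know is of order $p^2\log p/\varepsilon^2$. It follows by summing nodewise errors such as those of Vuffray et al. (2016). Daskalakis et al. (2025) treat larger classes of Ising models and obtain bounds between $p^2/\varepsilon^2$ and $p^4/\varepsilon^2$, up to lower-order factors. Smedira et al. (2026) give finite-sample parameter bounds for score matching.

Several negative results are related. Koehler et al. (2023) show that score matching can be much less efficient than likelihood for multimodal distributions. Estimation from sufficient statistics alone can be intractable (Bresler et al., 2014; Montanari, 2015). Cryptographic constructions have been embedded in graphical models to prove hardness of learning to sample, with hidden variables (Moitra et al., 2021) and without them (Risteski and Vuong, 2026). Here the estimator sees all the data and has neither to sample nor to normalize. The task is therefore solvable in polynomial time, and the question is how many observations it requires.

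**Contributions.** First, we construct a polynomial-time estimator for analytic pairwise densities of bounded degree. Up to logarithmic factors, its KL loss is at most $p^{3/2}/n$ with high probability once $n$ exceeds $p^2$. No mixing, incoherence or minimum-signal condition is needed. The construction rests on an identity that expresses global covariances of a pairwise function through single-coordinate changes.

Second, we prove matching lower bounds under SXDH, for polynomial sample sizes and a sufficiently large class constant. Up to factors $p^{o(1)}$, the best polynomial-time total variation risk is constant below $n=p^2$ and equals $p^{3/4}/\sqrt n$ above it. The unrestricted risk is at most $\sqrt{p/n}$, up to logarithms.

Third, we extend both results to Ising models and show that, under SXDH, the improvement over $p/\sqrt n$ is lost when three-way interactions are allowed.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. The appendices contain the remaining proofs.

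## 2 Corrected score matching: modeling, estimation, and computation

### 2.1 Pairwise interaction model and risk

Let $L_r(x)=\sqrt2\cos(\pi rx)$, $r\ge1$, and write the centered components as
$$
f_i=\sum_r\beta_{ir}L_r,\qquad f_{ij}=\sum_{r,s}\gamma_{ijrs}\,L_r\otimes L_s .
$$
The interaction graph joins $i$ and $j$ when $f_{ij}\ne0$. We call a bounded function $H$ an *energy* and write $P_H$ for the law with density $e^H/\int e^H$.

**Assumption 1 (Bounded degree and analytic components).** For an integer $K\ge1$, the graph has maximum degree at most $K$, and
$$
|\beta_{ir}|\le Ke^{-r/K},\qquad |\gamma_{ijrs}|\le Ke^{-(r+s)/K}.
$$

Let $\mathcal P_p(K)$ be the resulting class of laws. We observe $n$ independent draws from an unknown $P=P_H\in\mathcal P_p(K)$. Constants $c,C>0$ may depend on $K$ and may change between lines.

A *polynomial-time estimator* is a randomized algorithm that runs in time polynomial in $(n,p)$ and returns a circuit evaluating an energy $\widehat H$. This energy need not be pairwise or smooth. The risk is
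$$
\mathcal R_{n,p}(\widehat H)=\sup_{P\in\mathcal P_p(K)}\mathbb E\,\mathrm{TV}(P_{\widehat H},P).
$$
As in Fan et al. (2026), normalization is exact and is not part of the fitting cost. Real numbers are read and computed to polynomially many digits, and we suppress the negligible rounding errors.

### 2.2 A weighted score-matching pilot

Put $\ell=\log(np)$, $d=\lceil C_0\ell\rceil$ and
$$
\rho=\ell^{10}/\sqrt n .
$$
Let $\psi$ collect the features $L_r(x_i)$ and $L_r(x_i)L_s(x_j)$ with $r,s\le d$, and let $\theta^*$ contain their true coefficients. Let $\mathcal A_i$ index the features that involve $x_i$, and set
$$
\|v\|_{\rm loc}=\max_i\sum_{b\in\mathcal A_i}|v_b| .
$$

Take the weight $g(x)=x^2(1-x)^2/4$. Let $\mathbb P_n$ denote averaging over the first half of the sample. For the features in $\mathcal A_i$, define
$$
\widehat\Gamma_i=\mathbb P_n\,g(X_i)\,\partial_i\psi\,\partial_i\psi^\top,\qquad
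\widehat q_i=\mathbb P_n\,\partial_i\{g(X_i)\partial_i\psi\}.
$$
At each node, solve the Dantzig program (Candès and Tao, 2007)
$$
\min_{\theta=(\beta,\gamma)\in\mathbb R^{\mathcal A_i}}\|\gamma\|_1
\quad\text{subject to}\quad
\|\widehat\Gamma_i\theta+\widehat q_i\|_\infty\le t:=C_1d^2\sqrt{\ell/n},
\tag{1}
$$
returning zero if it is infeasible. Following Fan et al. (2026), main effects are left unpenalized.

Take each coefficient from the program of the smallest node it involves. Set it to zero if its magnitude is at most $C_2d^5t$, and clip it to the range in Assumption 1. This defines $\widetilde\theta$ and the pilot energy $\widetilde H=\widetilde\theta^\top\psi$. The constants $C_0,C_1,C_2$ are chosen sufficiently large in terms of $K$.

### 2.3 Covariance correction

Let $x^{i\leftarrow u}$ be $x$ with its $i$th coordinate replaced by $u$.

**Proposition 1 (Local representation of covariances).** *Let $U$ be a sum of bounded functions of at most two coordinates, and let $G$ be bounded. If $X,Y$ are independent with the same law, then*
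$$
\operatorname{Cov}\{G(X),U(X)\}
=\frac12\sum_{i=1}^p\mathbb E\big[\{G(X)-G(Y)\}\{U(X)-U(X^{i\leftarrow Y_i})\}\big].
\tag{2}
$$

*Proof.* Direct substitution for each term of $U$ gives
$$
U(x)-U(y)=\frac12\sum_i\{U(x)-U(x^{i\leftarrow y_i})+U(y^{i\leftarrow x_i})-U(y)\}.
$$
Insert this into $\operatorname{Cov}(G,U)=\frac12\mathbb E[\{G(X)-G(Y)\}\{U(X)-U(Y)\}]$ and use the symmetry between $X$ and $Y$. ∎

We apply (2) to the unknown residual $U=H-\widetilde H$. Let $\widetilde\pi_i(u\mid x)$ be the conditional density of coordinate $i$ under the pilot. Arrange the second half of the sample into $\lfloor n/4\rfloor$ disjoint pairs $(X,Y)$. For each pair and each feature $b$, put
$$
\begin{aligned}
k_{b,i}(u,v)&=\{\psi_b(X^{i\leftarrow u})-\psi_b(Y^{i\leftarrow v})\}\,
\widetilde\pi_i(u\mid X)\,\widetilde\pi_i(v\mid Y),\\
a_{b,i}(u)&=\int\{k_{b,i}(u,v)-k_{b,i}(v,u)\}\,dv,\qquad
Z_b=\frac12\sum_{i}\frac{a_{b,i}(X_i)}{\widetilde\pi_i(X_i\mid X)} .
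\end{aligned}
$$
The inverse conditional weight is the device used in interaction screening (Vuffray et al., 2016).

Let $\widehat c$ and $\widehat\Sigma$ be the averages over pairs of $(Z_b)_b$ and of $\frac12\{\psi(X)-\psi(Y)\}\{\psi(X)-\psi(Y)\}^\top$. The corrected estimator is
$$
\widehat v\in\operatorname*{arg\,min}_{\|v\|_{\rm loc}\le\rho}\|\widehat\Sigma v-\widehat c\|_\infty,
\qquad
\widehat H=(\widetilde\theta+\widehat v)^\top\psi .
\tag{3}
$$

### 2.4 Computation

Problems (1) and (3) are linear programs with $O(p^2d^2)$ variables. All integrals are one-dimensional, with integrands whose Lipschitz constants are polynomial in $d$, so quadrature achieves any inverse-polynomial accuracy in polynomial time. Hence (3) is a polynomial-time estimator. Its output is pairwise, although its graph need not have bounded degree.

## 3 Theoretical results

### 3.1 Density estimation in growing dimension

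**Theorem 1 (Risk of the corrected estimator).** *Suppose Assumption 1 holds, $p\ge p_0(K)$ and $n\ge p\ell^{20}$. With probability at least $1-1/(np)$, the estimator (3) satisfies*
$$
\operatorname{Var}_P(\widehat H-H)\le C\frac{p^{3/2}\ell^{20}}{n},
\qquad
\|\widehat H-H\|_\infty\le C\frac{p\,\ell^{10}}{\sqrt n}.
$$
*If $n\ge p^2\ell^{20}$, then $\mathrm{KL}(P\|P_{\widehat H})\le Cp^{3/2}\ell^{20}/n$ on the same event, and*
$$
\mathcal R_{n,p}(\widehat H)\le C\,p^{3/4}\ell^{10}/\sqrt n .
$$

A standard covering argument gives the benchmark without a time restriction.

**Proposition 2 (Unrestricted estimation).** *For $p\ge2$, there is an estimator with $\mathcal R_{n,p}\le C\sqrt{p\ell^3/n}$.*

### 3.2 Lower bounds for polynomial-time estimators

We use a standard assumption of pairing-based cryptography (see Groth and Sahai, 2008). Write $[a]_j$ for the $a$th power of a fixed generator of a group $\mathbb G_j$.

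**Assumption 2 (SXDH).** A polynomial-time algorithm, given a security parameter $\lambda$ in unary, produces groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $q\ge2^\lambda$, their generators, and a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique encodings of polynomial length. Membership, the group operations and the bilinear map are computable in polynomial time. For $j=1,2$ and independent uniform $a,b,c\in\mathbb F_q$, polynomial-size circuits distinguish $([a]_j,[b]_j,[ab]_j)$ from $([a]_j,[b]_j,[c]_j)$ only with negligible advantage.

**Theorem 2 (Optimality of both exponents).** *There is an absolute constant $K_0$ such that the following holds under Assumption 2. Fix $K\ge K_0$ and $A,\alpha>0$. For every polynomial-time estimator and every sequence $n=n_p\le p^A$:*

*(i) $\mathcal R_{n,p}\ge\min\{1/3,\;p^{3/4-\alpha}/\sqrt n\}$ for all sufficiently large $p$;*

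*(ii) if $n\le p^{2-\alpha}$, then $\mathcal R_{n,p}\ge1/2-o(1)$.*

The next statement follows directly from Theorems 1 and 2 and Proposition 2.

**Corollary 1 (Sample-size exponent).** *Suppose Assumption 2 holds and $K\ge K_0$. Fix $a\ge0$. Consider the exponents $\kappa$ for which some polynomial-time estimator has risk at most $p^{-a}/4$ with $n=\lceil p^\kappa\rceil$, for all large $p$. Their infimum is*
$$
\max\{2,\;3/2+2a\}.
$$
*Without the time restriction, it is at most $1+2a$.*

Under these hypotheses, the optimal polynomial-time risk drops from a constant to about $p^{-1/4}$ as the sample size passes $p^2$. Theorem 2 covers the partially and jointly penalized estimators of Fan et al. (2026), with any polynomial-time tuning and refitting. It also applies to every class with polynomial coefficient decay that contains $\mathcal P_p(K_0)$.

The hard instances explain the exponent $3/2$. They have $D$ equally likely modes, and the volume of each mode is cryptographically hidden. Edges of strength about $n^{-1/2}$ compensate for the unequal volumes, so an estimator must learn their total effect on each mode. This effect has $D$ Fourier coefficients, each carried by about $p/D$ edges. The data determine a coefficient only to accuracy $\sqrt{p/n}$, so it stays hidden when $D\gtrsim\sqrt p$. The squared error is then $D(p/D)^2/n$, which equals $p^{3/2}/n$ at $D=\sqrt p$.

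### 3.3 Binary variables and three-way interactions

**Proposition 3 (Ising models).** *Theorems 1 and 2, Proposition 2 and Corollary 1 hold for Ising models on $\{\pm1\}^p$ whose degrees, absolute couplings and absolute fields are at most $K$. In Theorem 1, the pilot is replaced by interaction screening.*

Now enlarge $\mathcal P_p(K)$ by allowing three-way components, with coefficients bounded by $Ke^{-(r_1+r_2+r_3)/K}$. Each coordinate may still interact with at most $K$ others. Identity (2) fails in this class, and so does the conclusion of Theorem 1.

**Proposition 4 (Three-way interactions).** *Under the hypotheses of Theorem 2, every polynomial-time estimator has risk at least $\min\{1/3,\,p^{1-\alpha}/\sqrt n\}$ over the enlarged class, for all sufficiently large $p$.*

## 4 Conclusion

Edges too weak to be selected can determine the error of a high-dimensional density estimate. For analytic pairwise models of bounded degree, the covariance correction reduces the squared-error bound from $p^2/n$ to $p^{3/2}/n$ once $n$ exceeds $p^2$, up to logarithms. Under SXDH, for large $K$ and polynomial $n$, neither exponent can be improved in polynomial time.

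The constant $K_0$ is large, and we do not locate the interaction strength at which the gap first appears. We also do not determine the exact exponents when the coefficients decay only polynomially.

## A Proof of Theorem 1

Throughout, $p\rho^2\le1$. The part of $H$ involving $x_i$ is uniformly bounded. Hence the true conditional densities $\pi_i(u\mid x)$ and the one-dimensional marginals lie in $[c,C]$. Choose $C_0$ so that truncation changes this part of $H$, and its $x_i$-derivative, by at most $(np)^{-4}$.

### A.1 Accuracy of the pilot

**Lemma 1.** *With probability at least $1-1/(2np)$, we have $\operatorname{supp}\widetilde\theta\subseteq\operatorname{supp}\theta^*$ and $\|\widetilde\theta-\theta^*\|_{\rm loc}\le\rho$.*

*Proof.* Integration by parts gives $\mathbb E\{g\,\partial_i\psi\,\partial_iH+\partial_i(g\,\partial_i\psi)\}=0$. The summands of $\widehat\Gamma_i$ and of $\widehat\Gamma_i\theta^*+\widehat q_i$ have entries bounded by $Cd^2$. By Hoeffding's inequality, the following holds for all $i$ with the stated probability: $\theta^*$ is feasible in (1), and the entries of $\widehat\Gamma_i-\mathbb E\widehat\Gamma_i$ are at most $t$ in magnitude.

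Let $v=(v_\beta,v_\gamma)$ be the error of (1) at node $i$. Write $v^\top\psi=F_0(x_i)+\sum_{j\ne i}F_j(x_i,x_j)$ and
$$
Q=v^\top(\mathbb E\widehat\Gamma_i)v
=\mathbb E\,g(X_i)\Big\{F_0'(X_i)+\sum_{j\ne i}\partial_1F_j(X_i,X_j)\Big\}^2 .
$$
We use the inequality $\int g(f')^2\ge\frac1{64}\int f^2$ for smooth mean-zero $f$ on $[0,1]$, proved in the supplement of Fan et al. (2026).

Partition the nodes other than $i$ into $K+1$ independent sets of the graph. Conditionally on the coordinates outside one such set $I$, those in $I$ are independent with densities at least $c$. Each $\partial_1F_j(x,\cdot)$ has Lebesgue mean zero. Taking conditional variances therefore gives
$$
Q\ge c\sum_{j\in I}\iint g(x)\{\partial_1F_j(x,y)\}^2\,dx\,dy\ge c\sum_{j\in I}\|F_j\|_{L_2}^2 .
$$
Summing over $I$ yields $\|v_\gamma\|_2\le C\sqrt Q$.

The true interaction vector has a support $S$ of size at most $Kd^2$. Optimality in (1) gives $\|v_\gamma\|_1\le2\|v_S\|_1\le Cd\sqrt Q$. The triangle inequality then gives
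$$
\|v_\beta\|_2\le C\{\mathbb E\,g(F_0')^2\}^{1/2}\le C(\sqrt Q+d\|v_\gamma\|_1)\le Cd^2\sqrt Q .
$$
Consequently
$$
\|v\|_1^2\le Cd^5Q\le Cd^5\big(2t\|v\|_1+t\|v\|_1^2\big).
$$
Since $d^5t\le C/\sqrt p$, we obtain $\|v\|_1\le C_2d^5t$ for large $p$.

Thresholding thus removes every coefficient outside $\operatorname{supp}\theta^*$ and leaves an error of at most $2C_2d^5t$ in each of the others. Clipping does not increase these errors. Hence $\|\widetilde\theta-\theta^*\|_{\rm loc}\le Cd^7t\le\rho$ for large $p$. ∎

### A.2 Bias and variance of the correction

Condition on the first half of the sample, and assume the event of Lemma 1. Put $U=H-\widetilde H$, $v^*=\theta^*-\widetilde\theta$ and $\Sigma=\operatorname{Cov}_P(\psi)$.

**Lemma 2.** *For every feature $b$, we have $|Z_b|\le Cp$, $|\mathbb EZ_b-(\Sigma v^*)_b|\le Cp\rho^2$ and $\mathbb EZ_b^2\le Cp$.*

*Proof.* The part of $U$ involving $x_i$ is $O(\rho)$ uniformly. For a suitable function $c_i$, therefore,
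$$
\frac{\pi_i(u\mid x)}{\widetilde\pi_i(u\mid x)}
=1+U(x^{i\leftarrow u})-c_i(x_{-i})+O(\rho^2)=1+O(\rho).
$$
Each term $Z_{b,i}=a_{b,i}(X_i)/\widetilde\pi_i(X_i\mid X)$ is bounded, which proves the first claim.

The function $a_{b,i}$ depends only on $(X_{-i},Y_{-i})$ and integrates to zero. Thus
$$
m_i:=\mathbb E(Z_{b,i}\mid X_{-i},Y)
=\iint k_{b,i}(u,v)\{U(X^{i\leftarrow u})-U(X^{i\leftarrow v})\}\,du\,dv+O(\rho^2),
$$
and $|m_i|\le C\rho$. Replacing $\widetilde\pi_i$ by $\pi_i$ in $k_{b,i}$ costs another $O(\rho^2)$. After this replacement, the expectation of the double integral is the $i$th expectation in (2), with $G=\psi_b$. Hence $\mathbb EZ_b=\operatorname{Cov}(\psi_b,U)+O(p\rho^2)$. The truncation bound gives the second claim.

For the third claim, put $e_i=Z_{b,i}-m_i$. The pilot has no false edges. So $e_i$ depends on $X$ only through coordinate $i$, its true neighbors, and the at most two coordinates of $\psi_b$. For any other $j$, the variable $e_i$ is a function of $(X_{-j},Y)$, while $\mathbb E(e_j\mid X_{-j},Y)=0$. Therefore $\mathbb Ee_ie_j=0$ for all but $(K+3)p$ pairs, and
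$$
\mathbb EZ_b^2\le C(p+p^2\rho^2)\le Cp .\qquad∎
$$

### A.3 From covariances to normalized density risk

Apply Bernstein's inequality to $\widehat c$ and Hoeffding's inequality to $\widehat\Sigma$, with a union bound over their entries. With conditional probability at least $1-1/(2np)$,
$$
\|\widehat c-\Sigma v^*\|_\infty\le C\Big(\sqrt{p\ell/n}+p\ell/n+p\rho^2\Big)\le C\sqrt p\,\rho,
\qquad \max_{b,b'}|\widehat\Sigma_{bb'}-\Sigma_{bb'}|\le C\rho .
$$
Every feasible $v$ in (3) has $\|v\|_1\le p\rho$, so $\|(\widehat\Sigma-\Sigma)v\|_\infty\le C\sqrt p\,\rho$. Since $v^*$ is feasible, $w=\widehat v-v^*$ satisfies $\|\Sigma w\|_\infty\le C\sqrt p\,\rho$. It follows that
$$
\operatorname{Var}_P(w^\top\psi)\le\|w\|_1\|\Sigma w\|_\infty\le Cp^{3/2}\rho^2,
\qquad \|w^\top\psi\|_\infty\le4p\rho .
$$
Adding the truncation error proves the first two bounds of Theorem 1.

If $p\rho\le1$, then $e=\widehat H-H$ is bounded by a constant. Taylor's formula gives
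$$
\mathrm{KL}(P\|P_{\widehat H})=\log\mathbb E_P\exp(e-\mathbb E_Pe)\le C\operatorname{Var}_P(e).
$$
Pinsker's inequality and the failure probability $1/(np)$ give the risk bound. ∎

## B Sets with hidden sizes

The next lemma uses the proof system of Groth and Sahai (2008). We give the construction because we need the exact number of accepted proofs.

**Lemma 3.** *Suppose Assumption 2 holds. Let $W(\kappa,\phi)\in\{1,\dots,2^{4\lambda}\}$ be computed by a circuit of size polynomial in $\lambda$, from a binary key $\kappa$ and a binary input $\phi$. From $\kappa$ one can generate, in polynomial time, a Boolean circuit $\mathsf C$ and a sampler such that the sets $S_\phi=\{z:\mathsf C(\phi,z)=1\}$ have the following properties.*

*(a) $|S_\phi|$ is a positive multiple of $W(\kappa,\phi)$, with a factor that does not depend on $\phi$.*

*(b) On input $\phi$, the sampler returns a uniform element of $S_\phi$.*

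*(c) For any two keys, a polynomial-size circuit given both keys, $\mathsf C$ and oracle access to the sampler has negligible advantage in deciding which key was used.*

*Proof.* Take a NAND circuit on $(\kappa,\phi,\iota)$ that tests whether the $4\lambda$-bit integer $\iota\ge0$ is smaller than $W(\kappa,\phi)$. Give each wire $j$ two variables $x_j,y_j\in\mathbb F_q$, and set $x_0=y_0=1$.

Impose $x_j(1-y_j)=0$ and $(1-x_j)y_j=0$, which force $x_j=y_j\in\{0,1\}$. Impose $x_l=1-x_jy_{j'}$ at each gate, and fix the $\phi$-wires and the output. Every equation has the form $\sum_{j,l}M_{jl}x_jy_l=0$. With the key wires fixed, the system has exactly $W(\kappa,\phi)$ solutions.

*Construction.* Choose random bases $(u,u')$ and $(v,v')$ of $\mathbb F_q^2$, with $u$ and $v$ having first coordinate one. For uniform $r_j,s_j$, define commitments
$$
c_j=x_ju'+r_ju,\qquad d_j=y_jv'+s_jv,\qquad c_0=u',\quad d_0=v'.
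$$
A certificate for an equation is a pair $(\pi,\vartheta)$ satisfying
$$
\sum_{j,l}M_{jl}\,c_j\otimes d_l=u\otimes\pi+\vartheta\otimes v .
\tag{4}
$$
The vectors $u,u',c_j,\vartheta$ are encoded coordinatewise in $\mathbb G_1$, and $v,v',d_j,\pi$ in $\mathbb G_2$.

The circuit $\mathsf C$ contains the encoded bases and the commitments $c_j$ of the key wires. The string $z$ lists all other commitments and one certificate per equation. The circuit checks group membership and verifies (4) with the bilinear map.

*Counting and sampling.* Each commitment determines its two coefficients uniquely. The coefficient of $u'\otimes v'$ on the left of (4) is $\sum M_{jl}x_jy_l$. The right side ranges over the span of the other three basis tensors, and its kernel is $\{(\tau v,-\tau u):\tau\in\mathbb F_q\}$. Thus a true equation has exactly $q$ certificates and a false equation has none. This proves (a), with a power of $q$ as the factor.

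The sampler knows the coefficients of the key commitments. It chooses $\iota<W(\kappa,\phi)$ uniformly and commits to the wire values. Expanding the left side of (4) gives one certificate, and the sampler adds a uniform kernel element. This proves (b). Only the encoded bases are needed for these operations.

*Secrecy.* By Assumption 2, we may replace $u'$ and $v'$ by uniform multiples of $u$ and $v$, with negligible effect on any polynomial-size test. All commitments are then independent and uniform on the lines spanned by $u$ and $v$. Given the commitments, each certificate is still uniform on the solution set of (4). The resulting view does not depend on the key, which proves (c). ∎

## C Realizing a circuit with bounded analytic interactions

Let $\sigma(x)=\tanh(R\cos\pi x)$, where the absolute constant $R$ is chosen below. For $a,\phi\in\mathbb F_2^k$, put $\chi_a(\phi)=(-1)^{a\cdot\phi}$. From now on, "efficient" refers to circuits of size polynomial in $N$ and $\lambda$.

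**Lemma 4.** *Fix an integer $c_0$, let $\lambda$ be large, and let $N=2^k$ with $k\le\lambda$. Let $\mathsf C(\phi,z)$ be a satisfiable circuit of size at most $\lambda^{c_0}$, and choose labels $a(1),\dots,a(3N)\in\mathbb F_2^k$. One can efficiently construct an energy $H_0$ on at most $N\lambda^{c_1}$ nodes, with $c_1=c_1(c_0)$, that satisfies Assumption 1 with an absolute constant, up to an additive constant in $H_0$. It comes with statistics*
$$
V_j(x)=\tfrac12\{\sigma(x_{j'})-\sigma(x_{j''})\},\qquad j\le3N,
$$
*on disjoint pairs of nodes.*

*There are also a Markov kernel $\mathsf K(dx\mid\phi,z,\xi)$ and a law $\Xi$ on $[-1,1]$. The law $\Xi$ depends only on $\lambda$ and $c_0$ and has mean $\mu\ge3/4$. With $V_j^\circ=\chi_{a(j)}(\phi)\xi_j$, the following hold.*

*(a) Let $T$ be a function on $[-1,1]^{3N}$ with $|T|\le\lambda$. Draw $(\phi,z,\xi)$ from the law proportional to*
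$$
\mathbf 1\{\mathsf C(\phi,z)=1\}\,e^{T(V^\circ)}\,\Xi^{\otimes3N}(d\xi),
$$
*and then draw $X$ from $\mathsf K$. The law of $X$ is within $2^{-\lambda}$ of $P_{H_0+T(V)}$ in total variation.*

*(b) For each $(\phi,z)$, if $\xi\sim\Xi^{\otimes3N}$ and $X\sim\mathsf K$, then $V(X)=V^\circ$ except with probability $2^{-\lambda}$.*

*(c) Suppose $T$ is a sum of efficiently computable terms of size $O(1)$ on disjoint groups of statistics. Then $X$ in (a) can be drawn efficiently given $(\phi,z)$.*

The construction adapts reliable computation with noisy gates (von Neumann, 1956; Pippenger, 1985). The additional requirement here is that all satisfying inputs receive almost exactly the same weight.

### C.1 Gates and layers

We build a directed acyclic network. A *source* is uniform on $[0,1]$. A *gate* with parents $x,x'$ has conditional density
$$
y\longmapsto e^{Jt\sigma(y)}/Z(t),\qquad t=1-\sigma(x)-\sigma(x').
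$$
Its logarithm, including $\log Z(t)$, is a sum of analytic functions of at most two of $\cos\pi x$, $\cos\pi x'$ and $\cos\pi y$. These functions have geometrically decaying cosine coefficients. If every node has boundedly many children, the joint log density therefore satisfies Assumption 1 after centering.

The *sign* of a node is the sign of $\sigma$, with $+$ meaning true. A value is *clean* if $|\sigma|\ge1-\tau$, where $\tau\le1/10$. Let $\nu_b$ be the uniform law on $\{b\sigma\ge1-\tau\}$, and let $m_0$ be the length of this set. By symmetry, $Z(t)\le\cosh Jt$. Hence the gate law dominates
$$
2m_0e^{-3J\tau}\sum_{b=\pm}\frac{e^{bJt}}{2\cosh Jt}\,\nu_b .
$$
For clean parents, $|t|\ge1/2$ and the sign of $t$ is the NAND of their signs.

Given $\delta_0>0$, choose $J$ large, then $\tau$ small, then $R$ large. Each gate can now be generated from its parents and private randomness as follows. It is *faulty* with probability $\delta_0$. A nonfaulty gate outputs one of two privately drawn values $y^\pm\sim\nu_\pm$, and it chooses the NAND sign whenever both parents are clean. A faulty gate draws from the residual law. Sources are likewise clean unless faulty.

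For each power of two $m'$, fix a $\Delta$-regular multigraph on $m'$ vertices whose nontrivial normalized eigenvalues are at most $1/100$ in magnitude. Such graphs exist with an absolute $\Delta$ (Hoory et al., 2006). Let $x_i(E)$ be the fraction of the neighbors of $i$ that lie in a set $E$. The spectral bound and Chebyshev's inequality give
$$
\#\big\{i:\ \big|x_i(E)-|E|/m'\big|\ge1/10\big\}\le|E|/100 .
\tag{5}
$$

A *bundle* is a list of $m'$ nodes. It *encodes* $b$ if at least $90\%$ of its signs equal $b$. A *layer* consists of $m'$ *cells*, each a NAND circuit of bounded size. Cell $i$ reads one or two input bundles, at position $i$ and its neighbors. The cell outputs form a new bundle. Each bundle will feed boundedly many layers.

A cell is *unsound* if one of its gates or input nodes is faulty. A sound cell computes its Boolean function of the input signs correctly. Each fault affects boundedly many cells. Hence, for any absolute $A_0$, a small enough $\delta_0$ ensures that every fixed set $\mathcal J$ of cells satisfies
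$$
\mathbb P\{\text{at least }|\mathcal J|/100\text{ cells of }\mathcal J\text{ are unsound}\}
\le2^{C|\mathcal J|}\delta_0^{|\mathcal J|/C}\le e^{-A_0|\mathcal J|}.
\tag{6}
$$
Fix $A_0$ large in terms of $\Delta$. A layer is *good* if fewer than $1\%$ of its cells are unsound.

In a *logic layer*, each cell applies a given Boolean function to the neighborhood majorities of its input bundles. A *copy layer* is the case of the identity function. If the inputs encode bits and the layer is good, then by (5) at most $2\%$ of its cells are wrong or unsound.

Put $B=\lambda^{c_0}+4\lambda$, and let $m\in[B^2,2B^2]$ be a power of two. Bundles have size $m$ unless stated otherwise.

### C.2 Nearly uniform encoded bits

Start from one source. Repeatedly list every node of the current bundle twice and apply a copy layer, until the size is $m$. Call the result a *fresh* bundle. By (6), all these layers are good with probability at least $0.9$. For each $b$, with probability at least $1/3$, a fresh bundle therefore has at least $98\%$ of its signs equal to $b$.

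We amplify this with the random-threshold rule of Rabin (1983). Start with a fresh bundle and perform $m$ rounds, each using a new fresh bundle. In a round, cell $i$ outputs $+$ if the fraction of positive signs among its neighbors in the current bundle reaches a threshold. The threshold is $0.3$ if fresh node $i$ is positive, and $0.7$ otherwise.

By (5), a good round preserves an encoded bit. A good round also produces an encoded bit whenever $98\%$ of the fresh bundle agrees with a majority sign of the current bundle. So the final bundle encodes a bit except with probability $(2/3)^m+me^{-A_0m}$. Because the initial bundle was fresh, each final majority sign has probability at least $1/4$.

Multiply $m$ independent such majority signs using logic layers. The product has bias at most $2^{-m}$, and the output bundle encodes it except with probability $e^{-cm}$. We call this network an *input module*.

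### C.3 Outputs that depend only on the encoded bit

A *port* is a sequence of $4m$ copy layers, with a designated output node $Y$ in the last bundle. For $b=\pm$, let $Y^b$ be the output obtained from the same private randomness when all input nodes are replaced by a fixed clean value of sign $b$. Thus $Y^b$ depends only on the port's own randomness. We claim that
$$
\mathbb P\{\text{the input encodes }b\text{ and }Y\ne Y^b\}\le e^{-cm}.
\tag{7}
$$
The proof counts clusters, as in Kovalev and Pryadko (2013) and Gottesman (2014).

Assume that all layers of the port are good. Mark a cell if it is unsound or has sign $-b$ in either run. At most $4\%$ of each layer is marked, and an unmarked cell outputs the same value $y^b$ in both runs. A cell whose two outputs differ must have an input that differs. So if $Y\ne Y^b$, a path of marked cells crosses all $4m$ layers.

Let $\mathcal J$ be the connected component of marked cells that contains the output, and let $\mathcal J_t$ be its part in layer $t$. For $t\ge2$, a sound cell in $\mathcal J_t$ has at least half of its inputs in $\mathcal J_{t-1}$. By (5), there are at most $|\mathcal J_{t-1}|/100$ such cells. Also $|\mathcal J_1|\le m\le|\mathcal J|/4$. Hence at least half of $\mathcal J$ is unsound.

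There are at most $(2e\Delta)^s$ connected sets of $s$ cells containing the output. Summing (6) over these sets, for $s\ge4m$, proves (7).

In each reference run, at most $2\%$ of the last layer is wrong or unsound, except with probability $e^{-cm}$. By averaging, we may choose the output position so that it is wrong or unsound with probability at most $0.05$ in each run. Then
$$
b\,\mathbb E\sigma(Y^b)\ge3/4,\qquad
\frac{\mathbb Ee^{\sigma(Y^+)}}{\mathbb Ee^{\sigma(Y^-)}}\ge\frac{e^{3/4}}{7/(8e)+e/8}>e .
\tag{8}
$$
The second bound uses Jensen's inequality in the numerator and the chord of the exponential on $[-1,1]$ in the denominator.

### C.4 Proof of Lemma 4

Generate each of the $L\le\lambda^{c_0}$ bits of $(\phi,z)$ by an input module. Use logic layers to compute $\mathsf C(\phi,z)$ and all the signs $\pm\chi_{a(j)}(\phi)$, with copy layers keeping the fan-out bounded.

Attach $B$ *acceptance ports*, with outputs $Y_1,\dots,Y_B$, to the value of $\mathsf C$. For each $j$, attach one port to $\chi_{a(j)}$ and one to $-\chi_{a(j)}$. Their outputs are the nodes $j'$ and $j''$. Let $H_0$ be the log density of the network plus $\sum_l\sigma(Y_l)$. The bounds on size, degree and coefficients follow from the construction.

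Define $V_j^\circ$ by replacing the two port outputs in $V_j$ by their reference values, and set $\xi_j=\chi_{a(j)}(\phi)V_j^\circ$. For either sign of $\chi_{a(j)}$, the variable $\xi_j$ equals $\frac12\{\sigma(Y^+)-\sigma(Y^-)\}$, computed from two independent ports. So the $\xi_j$ are independent with a common law $\Xi$, independently of $(\phi,z)$. By (8), $\mu\ge3/4$.

Let $\mathcal G$ be the event that every port outputs its reference value for the correct bit. Since $N\le2^\lambda$ and $m\ge B^2$, a union bound gives $\mathbb P(\mathcal G^c)\le e^{-cm}$.

The law $P_{H_0+T(V)}$ is the network law reweighted by $\exp\{\sum_l\sigma(Y_l)+T(V)\}$. We modify it in three steps.

1. Replace all port outputs in the weight by their reference values. The two weights agree on $\mathcal G$ and lie in $[e^{-B-\lambda},e^{B+\lambda}]$. The normalized law changes by at most $2e^{2B+2\lambda-cm}$.
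2. Discard the inputs rejected by $\mathsf C$. By (8), their probability is at most $2^{L+1}e^{2\lambda-B}\le2e^{-2\lambda}$.
3. Make the prior probabilities of the $2^L$ inputs exactly equal. This costs $O(L2^{-m})$.

The total change is below $2^{-\lambda}$, and $(\phi,z,\xi)$ now has the law stated in (a).

Given $(\phi,z)$, the modified law has a product form in the private randomness. Each input module is conditioned on its bit. Each acceptance port is tilted by $e^{\sigma(Y^+)}$. The remaining ports are tilted by $e^{T(V^\circ)}$. Let $\mathsf K$ be the conditional law of $X$ given $(\phi,z,\xi)$. It does not depend on $T$, which proves (a).

When $T=0$, the conditional law given $(\phi,z)$ has density at most $2^{L+1}e^{2B}$ relative to the network law. The bound on $\mathbb P(\mathcal G^c)$ then proves (b).

In case (c), each factor of the product can be drawn by rejection sampling with constant acceptance probability. Evaluating the network then produces $X$. ∎

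## D Proof of Theorem 2

### D.1 Weak edges with a prescribed effect on the modes

Use $2N$ of the statistics, written $V_i$ and $V_i'$ for $i\in\mathbb F_2^k$, where both have label $i$. Let $h\le k$ and $D=2^h$. Take $F:\mathbb F_2^h\to\mathbb Z$, regarded as a function of the first $h$ coordinates of $\phi$. Define
$$
\widehat F(a)=\sum_{y\in\mathbb F_2^h}F(y)\chi_a(y),\qquad a\in\mathbb F_2^h\subseteq\mathbb F_2^k,
$$
and suppose that $\sum_a|\widehat F(a)|\le N/4$.

Build a random matching $M$ as follows. Go through a fixed list containing $|\widehat F(a)|$ copies of each $a$. For each entry, choose an edge $(i,i+a)$ uniformly among those with both endpoints unused. At least $N/2$ choices are always available. For $\eta>0$, set
$$
T_M=\eta\sum_{(i,i+a)\in M}\operatorname{sign}\widehat F(a)\;V_iV'_{i+a}.
$$

Let $\mathbb Q$ be the law of $(\phi,\xi)$ with $\phi$ uniform and $\xi\sim\Xi^{\otimes3N}$. At $V^\circ$, the product on an edge is $\chi_a(\phi)\xi_i\xi'_{i+a}$. Put $\Lambda(s)=\log\mathbb Ee^{s\xi_1\xi_2}$ and $\eta'=\{\Lambda(\eta)-\Lambda(-\eta)\}/2$, so that $|\eta'|\le\eta$. Independence of the edges and Fourier inversion give, under $\mathbb Q$,
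$$
\mathbb E(T_M\mid\phi)=\eta\mu^2DF(\phi),\qquad \operatorname{Var}(T_M\mid\phi)\le N\eta^2,
\tag{9}
$$
$$
\log\mathbb E(e^{T_M}\mid\phi)=\text{const}+\eta'DF(\phi).
\tag{10}
$$
Let $\mathbb Q_M$ keep $\phi$ uniform and tilt the conditional law of $\xi$ by $e^{T_M}$.

**Lemma 5.** *Suppose $N\eta^2\le1$ and $n\eta^2\le1$. For every $\phi$, the conditional laws under $\mathbb Q_M$ and $\mathbb Q$ are within $C\sqrt N\eta$ in total variation. Moreover,*
$$
\mathrm{KL}\big(\mathbb E_M\mathbb Q_M^{\otimes n}\,\big\|\,\mathbb Q^{\otimes n}\big)
\le Cn\eta^2\Big\{N\eta+N^2\eta^2+\frac1N\sum_a\widehat F(a)^2\Big\}.
$$

*Proof.* Fix $\phi$ and two matchings $M,M'$. Let $G,G'$ be $T_M,T_{M'}$ minus their conditional means. Each of $G$, $G'$ and $G+G'$ is sub-Gaussian with variance proxy $O(N\eta^2)$. Each has third moment $O(N\eta^3)$, because an edge shares a variable with at most two other edges.

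For each of these three variables $Z$, Taylor's formula therefore gives
$$
\log\mathbb E(e^Z\mid\phi)=\tfrac12\mathbb E(Z^2\mid\phi)+O(N\eta^3+N^2\eta^4).
$$
With $\mathcal L_M=d\mathbb Q_M/d\mathbb Q$, it follows that
$$
\mathbb E(\mathcal L_M\mathcal L_{M'}\mid\phi)=1+\mathbb E(GG'\mid\phi)+O(N\eta^3+N^2\eta^4).
\tag{11}
$$
Taking $M'=M$ proves the first claim.

Now average (11) over $\phi$. Disjoint edges have zero conditional covariance. Edges with distinct differences $a,a'$ contribute a constant multiple of $\chi_{a+a'}(\phi)$, which averages to zero. Edges with the same difference and a common endpoint coincide. Hence $\mathbb EGG'\le\eta^2|M\cap M'|$.

Fix $M'$. Given the earlier choices in $M$, an edge of difference $a$ falls in $M'$ with probability at most $2|\widehat F(a)|/N$. Therefore
$$
\mathbb E\,e^{n\eta^2|M\cap M'|}\le\exp\Big\{\frac{2(e^{n\eta^2}-1)}{N}\sum_a\widehat F(a)^2\Big\}.
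$$
The divergence in the lemma is at most $\log\mathbb E_{M,M'}(\mathbb E_{\mathbb Q}\mathcal L_M\mathcal L_{M'})^n$ for independent $M,M'$. The second claim follows. ∎

### D.2 A real and a decoy experiment

Let $\lambda=\lceil p^{\epsilon_0}\rceil$ for a small constant $\epsilon_0>0$. In each use below, $F$ takes two values, $N\eta\le\lambda$ and $N\eta^2\to0$. Define
$$
W(\kappa,\phi)=\big\lceil2^{3\lambda}e^{-\eta'DF(\phi)}\big\rceil .
$$
Since $|\eta'DF|\le\lambda/4$, we have $W\le2^{4\lambda}$, and the relative rounding error is at most $2^{-2\lambda}$.

The key $\kappa$ stores the two values of $W$ and a short description of the rule that selects between them. Lemma 3 then gives a circuit of size at most $\lambda^{c_0}$, where $c_0$ depends on neither $\epsilon_0$ nor those two values.

Let $N$ be the largest power of $16$ with $N\lambda^{c_1}\le p$. Then $N\ge p^{1-O(\epsilon_0)}$. Make the unused coordinates independent and uniform. For an absolute $K_0$,
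$$
P=P_{H_0+T_M}\in\mathcal P_p(K_0).
$$

The *real experiment* proceeds as follows.

1. Generate $\mathsf C$ from $\kappa$, construct $H_0$, and draw $M$.
2. Generate $n$ independent observations. For each, draw $(\phi,\xi)\sim\mathbb Q_M$, obtain $z$ from the sampler, and draw $X\sim\mathsf K$.
3. Run the estimator, and put $s=\widehat H-H_0$.

A *probe at $\phi$* is a further observation, generated with that $\phi$ and with untilted $\xi$.

By Lemma 3(a) and (10), the sizes $|S_\phi|$ cancel the effect of $T_M$ on the law of $\phi$, up to rounding. By Lemma 4(a), each training observation thus has law within $2^{1-\lambda}$ of $P$. Writing $\mathcal R=\mathcal R_{n,p}$, we obtain
$$
\mathbb E\,\mathrm{TV}(P_{\widehat H},P)\le\mathcal R+n2^{1-\lambda}.
$$
By Lemma 5, a probe at a uniform $\phi$ has law within $o(1)$ of $P$. By Lemma 4(b), the value of $T_M$ at a probe is governed by (9), outside a negligible event. Finally, with $r=dP_{\widehat H}/dP$,
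$$
s=\log r+T_M+\text{const}.
\tag{12}
$$

The *decoy experiment* is identical, except that $\mathsf C$ and its sampler are generated from a fixed key. The matching is still built from $F$.

Both experiments have size polynomial in $\lambda$, by Lemma 4(c) and because $n\le p^A$. By Lemma 3(c), every efficiently testable event has the same probability in both, up to $o(1)$. In the decoy experiment, $F$ affects $s$ only through the $n$ training pairs $(\phi,\xi)$.

### D.3 The case $n>N^2\lambda^{-5}$

Assumption 2 implies the existence of pseudorandom functions (Naor and Reingold, 2004). These are keyed functions, computable in time polynomial in $\lambda$, that polynomial-size circuits with oracle access cannot distinguish from uniformly random functions.

Take $h=k/2$, so that $D=\sqrt N$. Let $\omega:\mathbb F_2^h\to\{\pm1\}$ be pseudorandom, and put
$$
F=\tfrac14N^{1/4}\omega,\qquad \eta=\lambda^{-3}n^{-1/2},\qquad \delta=\tfrac14\mu^2N^{3/4}\eta .
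$$
Parseval's identity gives $\sum\widehat F^2=N^{3/2}/16$. By Cauchy–Schwarz, $\sum|\widehat F|\le N/4$. Also $N\eta\le\lambda^{-1/2}$.

Draw probes $X,X'$ at independent uniform $\phi,\phi'$, and consider the event
$$
\mathcal E=\big\{\omega(\phi)\ne\omega(\phi'),\ \ \{s(X)-s(X')\}\{\omega(\phi)-\omega(\phi')\}\le0\big\}.
$$

*Real experiment.* Since $\sqrt N\eta=o(\delta)$, (9) shows that $|T_M-\delta\omega|\le\delta/4$ at both probes with probability $1-o(1)$. Markov's inequality gives
$$
P(|\log r|>\delta/2)\le P(|r-1|\ge\delta/4)\le8\,\mathrm{TV}(P_{\widehat H},P)/\delta .
$$
If also $|\log r|\le\delta/2$ at both probes, then (12) rules out $\mathcal E$. Hence
$$
\mathbb P(\mathcal E)\le16\mathcal R/\delta+o(1).
$$

*Decoy experiment.* The key of $\omega$ now enters only through its table of values. We may therefore replace $\omega$ by a uniformly random function, changing $\mathbb P(\mathcal E)$ by $o(1)$. By Lemma 5, the mutual information between $\omega$ and the training pairs is at most $C\lambda^{-6}D$.

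Partition $\mathbb F_2^h$ into $D/2$ pairs. The values of $\omega$ on different pairs are independent, so their mutual informations with the training pairs sum to at most $C\lambda^{-6}D$. Averaging over partitions, the information about a uniformly chosen pair of distinct arguments is $O(\lambda^{-6})$.

By Pinsker's inequality, up to $o(1)$ in total variation, $\omega(\phi)$ and $\omega(\phi')$ are independent fair signs, independent of $(s,X,X')$. Thus $\mathbb P(\mathcal E)\ge1/4-o(1)$.

Comparing the two experiments gives, for large $p$,
$$
\mathcal R\ge\delta/65\ge cN^{3/4}\lambda^{-3}/\sqrt n .
$$
This exceeds $p^{3/4-\alpha}/\sqrt n$ when $\epsilon_0$ is small enough.

### D.4 The case $n\le N^2\lambda^{-5}$

Take $D=N/4$ and $\eta=\lambda/N$. Let $F=-\mathbf 1_{\{y^*\}}$ for a uniform $y^*\in\mathbb F_2^h$. Then $|\widehat F|\equiv1$, and the divergence in Lemma 5 is $O(1/\lambda)$.

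Draw a probe $X$ at a uniform $\phi$. Draw another probe $X^*$ at a uniform $\phi^*$ whose first $h$ coordinates equal $y^*$.

*Decoy experiment.* Up to $o(1)$ in total variation, the training pairs are independent of $y^*$. The two probes are then exchangeable given $s$. Hence
$$
\mathbb P\{s(X)>s(X^*)\}\le1/2+o(1).
$$

*Real experiment.* By (9), $T_M(X)-T_M(X^*)\ge\lambda/8$ with probability $1-o(1)$.

The event that the first $h$ coordinates of a uniform $\phi$ equal $y^*$ has probability $1/D$. Thus the law of $X^*$ gives any set $E$ probability at most $D\,P(E)+o(1)$. Since $P(r>D^2)\le D^{-2}$, we have $r(X^*)\le D^2$ with probability $1-o(1)$. Also
$$
P(r<1/D)\le\mathrm{TV}(P_{\widehat H},P)+1/D .
$$
Because $\lambda/8>3\log D$ for large $p$, (12) gives
$$
\mathbb P\{s(X)>s(X^*)\}\ge1-\mathcal R-o(1).
$$
Therefore $\mathcal R\ge1/2-o(1)$.

Choose $\epsilon_0$ small enough that also $N^2\lambda^{-5}\ge p^{2-\alpha}$. This case proves (ii), and the two cases together prove (i). ∎

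## E Proofs of the remaining propositions

### E.1 Proof of Proposition 2

Truncate at level $d$ and round the coefficients to a grid of mesh $(np)^{-4}$. There are at most $(p+1)^{Kp}$ graphs, each with at most $Cpd^2$ coefficients. This gives a family $\mathcal N$ with $\log|\mathcal N|\le Cp\ell^3$ that approximates every energy within $C/n$ in supremum norm. It therefore approximates every law within $C/n$ in total variation.

The minimum-distance estimator over a finite family has expected total variation error at most three times the approximation error plus $C\sqrt{\log|\mathcal N|/n}$ (Devroye and Lugosi, 2001, Chapter 6). The claim follows. ∎

### E.2 Proof of Proposition 3

Use the uniform measure on $\{\pm1\}$, the single basis function $L_1(x)=x$, and $\sigma(x)=x$. Every argument above applies except the proof of Lemma 1.

At node $i$, minimize the interaction-screening criterion (Vuffray et al., 2016)
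$$
\mathbb P_n\,e^{-\theta^\top\psi}+t\|\gamma\|_1
\quad\text{over }\theta\in\mathbb R^{\mathcal A_i},\ \|\theta\|_1\le K(K+1),
\qquad t=C_1\sqrt{\ell/n}.
$$
The gradient of the loss at $\theta^*$ has mean zero. With probability at least $1-1/(2np)$, its entries are at most $t/8$ at every node, and the empirical second moments of $\psi$ have errors at most $t$.

Let $v$ be the estimation error and $S$ the true interaction support, with complement $S^c$ among the interactions. Put $Q=\mathbb E(v^\top\psi)^2$ and $\widehat Q=\mathbb P_n(v^\top\psi)^2$. The conditional-variance argument of Lemma 1 gives $\|v_S\|_1\le C\sqrt Q$. The triangle inequality gives $|v_\beta|\le\sqrt Q+\|v_\gamma\|_1$.

The exponential is strongly convex on the range allowed by the constraint. Optimality therefore gives
$$
c\widehat Q+\tfrac78t\|v_{S^c}\|_1\le\tfrac18t|v_\beta|+\tfrac98t\|v_S\|_1 ,
$$
and hence $c\widehat Q+\frac34t\|v_{S^c}\|_1\le Ct\sqrt Q$.

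It follows that $\|v\|_1\le C\sqrt Q$ and $Q\le Ct\sqrt Q+CtQ$. Thus $\|v\|_1\le Ct$. Thresholding at this level and clipping give the conclusion of Lemma 1. ∎

### E.3 Proof of Proposition 4

By Section D.4, it suffices to treat $n>N^2\lambda^{-5}$. Take $\eta=\lambda^{-3}n^{-1/2}$. Give all $3N$ statistics the same nonzero label, with character $\chi$, and divide them into three equal groups.

Let $M$ be a uniform partition into triples containing one statistic from each group. For a secret fair sign $b$, set
$$
T_M=b\eta\sum_{(i,j,l)\in M}\{V_iV_jV_l-\mu^2(V_i+V_j+V_l)\}.
$$
With $\zeta_i=\xi_i-\mu$, its value at $V^\circ$ is
$$
b\chi(\phi)\eta\Big[-2\mu^3N+\sum_{(i,j,l)\in M}\{\mu(\zeta_i\zeta_j+\zeta_i\zeta_l+\zeta_j\zeta_l)+\zeta_i\zeta_j\zeta_l\}\Big].
$$
The terms linear in $\zeta$ have canceled.

Expansion (11) remains valid. Now $\mathbb E(GG'\mid\phi)$ is at most $C\eta^2$ times the number of pairs that lie in a common triple in both $M$ and $M'$. This number is a sum of three fixed-point counts of uniform permutations, each with moment generating function at most $u\mapsto\exp(e^u-1)$ for $u\ge0$. Hölder's inequality bounds the divergence in Lemma 5 by $Cn\eta^2=o(1)$.

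Take $W=\lceil2^{3\lambda}/\mathbb E(e^{T_M}\mid\phi)\rceil$, which has two values. Repeat Section D.3 with $\omega=-b\chi$ and $\delta=2\mu^3N\eta$. In the real experiment, $\mathbb P(\mathcal E)\le16\mathcal R/\delta+o(1)$ as before.

In the decoy experiment, $b$ is independent of the training pairs up to $o(1)$. Since $\chi(\phi)\ne\chi(\phi')$ with probability $1/2$, we get $\mathbb P(\mathcal E)\ge1/4-o(1)$. Hence $\mathcal R\ge\delta/65\ge p^{1-\alpha}/\sqrt n$ for small $\epsilon_0$ and large $p$. ∎
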